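# Singular Control of Several Cash Accounts under Ambiguity: Curvature and the Persistence of Inaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a manager who controls $d\ge2$ cash accounts driven by arithmetic Brownian motion. She pays a convex holding cost and a proportional adjustment cost, and has maxmin preferences over drifts. With one account and symmetric data, ambiguity narrows the inaction region and can shrink it to a point. With several accounts, and an adjustment cost whose set of marginal costs is smooth and positively curved, we prove that one of two other things happens as ambiguity grows. If the set of drift distortions is not a sublevel set of the adjustment cost, the diameter of the inaction region tends to infinity. If it is such a sublevel set, the points that trigger control converge to a limit determined by a curvature equation, and the volume of the region stays bounded away from zero. In this second case the regions themselves converge in measure when the holding cost is strongly convex. For Euclidean adjustment costs and Lipschitz holding costs we find a sharp lower bound on the mean width of the region. Finally, for every adjustment cost and every nontrivial ambiguity set, there are a drift and a holding cost for which more ambiguity adds new states to the inaction region.

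*Keywords:* Singular control, Ambiguity, Inventory models, Free boundary, Mean curvature

## 1. Introduction

A firm rarely holds a single cash balance. It keeps several, in different currencies or subsidiaries, and the costs of holding and adjusting them are linked. The basic object in its cash policy is the *inaction region*, the set of positions that the treasurer leaves alone. In this paper we ask what happens to this region when the decision maker (DM) does not trust her estimate of the drift of the cash flows.

For one account, the model without ambiguity goes back to Harrison and Taksar (1983). Archankul, Ferrari, Hellmann and Thijssen (2023) add the maxmin preferences of Gilboa and Schmeidler (1989), in the $\kappa$-ignorance form of Chen and Epstein (2002). Their main finding is that risk and ambiguity act in opposite directions. Risk widens the control band, while ambiguity narrows it when the data are symmetric. They also observe that unequal control costs can move one barrier outwards. In their symmetric model the band shrinks to a point as $\kappa\to\infty$ (see Remark 2), so that ambiguity removes the whole option value of waiting.

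We show that the picture changes with two or more accounts. Let $k$ be the adjustment cost and $\kappa\Theta$ the set of drift distortions. We call the ambiguity *balanced* if $\Theta$ is a sublevel set of $k$, so that all distortions on its boundary are equally costly to offset. For one account and $\Theta=[-1,1]$, this means equal upper and lower control costs. Our results for $d\ge2$ are as follows.

1. Suppose that the set of marginal costs of $k$ is smooth and positively curved. If the ambiguity is not balanced, the diameter of the inaction region tends to infinity with $\kappa$ (Theorem 2).
2. For the same costs and balanced ambiguity, we identify the limit problem. It is a nonlinear equation on the set of control directions, in which volatility multiplies a curvature. The trigger points converge, and the volume of the inaction region does not tend to zero. For strongly convex holding costs the regions converge in measure. This is our main result (Theorem 3).
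3. If $k=\ell|\cdot|$ and the holding cost is $\bar c$-Lipschitz, the mean width of the inaction region is at least
$$\sigma\sqrt{\frac{2(d-1)\ell}{\bar c-\rho\ell}},$$
whatever the drift and the ambiguity. Here $\sigma$ is the volatility and $\rho$ the discount rate. The bound is sharp (Propositions 2 and 3).
4. No choice of $k$ and $\Theta\neq\{0\}$ makes ambiguity narrow the inaction region for all drifts and all convex holding costs (Theorem 4).

The closest work on ambiguity, besides Archankul et al. (2023), concerns one controlled variable. Ferrari, Li and Riedel (2020) treat irreversible investment, and Chakraborty, Cohen and Young (2023) treat dividends. Archankul and Thijssen (2025) find numerically that smooth ambiguity narrows the region. Azze, D'Auria and Ferrari (2026) find numerically that ambiguity can widen it when the cash flow jumps.

Our model without ambiguity is of the type studied by Soner and Shreve (1989), Hynd (2012) and Hynd and Mawi (2016). That literature concentrates on regularity. Recently, Chen and Qian (2026) have obtained second-order regularity for box-shaped gradient constraints, allowing a nonlinear first-order term. Our Section 3 is preparatory and follows familiar lines from these papers. Curvature also arises from control problems in Soner and Touzi (2003) and Kohn and Serfaty (2006), by other mechanisms. We know of no earlier result on the large-ambiguity limit of a multidimensional inaction region.

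The main difficulty is that convergence of value functions does not give convergence of free boundaries, and the equation has a coefficient of size $\kappa$. We pass to the convex conjugate and restrict it to the boundary of the set of marginal costs. Under balanced ambiguity, $\kappa$ then drops out of the condition that holds at the trigger points. We use the convexity of $M\mapsto\operatorname{tr}M^{-1}$, as in Alvarez, Lasry and Lions (1997), and the principle that strict convexity turns weak into strong convergence (Visintin, 1984). No regularity of the free boundary is needed.

Section 2 sets up the model and Section 3 characterizes the value function. Section 4 studies large ambiguity, and Section 5 contains the comparative statics. Sections 6 and 7 discuss the results. Theorem 3 is proved in the Appendix.

## 2. A Multi-Account Model with Drift Ambiguity

Let $B$ be a standard Brownian motion in $\mathbb R^d$, with its augmented filtration. We allow $d=1$ unless stated otherwise. A *control policy* is an adapted càdlàg process $\xi$ of finite variation with $\xi_{0-}=0$. The controlled cash position is
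$$X_t=x+\alpha t+\sigma B_t-\xi_t,\qquad \alpha\in\mathbb R^d,\quad\sigma>0.$$
Any nondegenerate covariance matrix reduces to this case by a linear change of variables, which preserves Assumptions 1 and 2 below.

A withdrawal $z\in\mathbb R^d$ costs
$$k(z)\triangleq\max_{p\in K}p\cdot z.$$
Here $K$, the set of *marginal costs*, is compact and convex with $0\in\operatorname{int}K$. For one account, $K=[-\ell,u]$. We write $k(d\xi)$ for $k(d\xi/d|\xi|)\,d|\xi|$. Costs are discounted at the rate $\rho>0$. The following assumption holds throughout.

**Assumption 1.** The holding cost $c:\mathbb R^d\to[0,\infty)$ is convex and of polynomial growth, and $c(x)-\rho k(x)\to\infty$ as $|x|\to\infty$.

Let $\Theta\neq\{0\}$ be a compact convex set containing $0$, and let $\kappa\ge0$. A *density generator* is a progressively measurable process $\theta$ with values in $\kappa\Theta$. By Girsanov's theorem it defines, on each finite horizon, a prior $\mathsf P^\theta$ under which $B^\theta\triangleq B-\int_0^\cdot\theta_s\,ds$ is a Brownian motion. The choice $\Theta=[-1,1]^d$ gives $\kappa$-ignorance. The worst-case cost and the minimal cost are
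$$J_\kappa(x,\xi)\triangleq\sup_\theta\lim_{T\to\infty}\mathsf E^\theta\int_{[0,T]}e^{-\rho t}\big(c(X_t)\,dt+k(d\xi_t)\big),\qquad V_\kappa(x)\triangleq\inf_\xi J_\kappa(x,\xi).$$

Theorem 1 shows that $V_\kappa$ is convex and continuously differentiable, with gradient in $K$. The *inaction region* is
$$I_\kappa\triangleq\{x:\nabla V_\kappa(x)\in\operatorname{int}K\}.$$
At $x\in I_\kappa$ every immediate adjustment is strictly suboptimal, since $V_\kappa(x)<V_\kappa(x-z)+k(z)$ for $z\ne0$. If $x\notin I_\kappa$ and $z$ is an outer normal to $K$ at $\nabla V_\kappa(x)$, then $V_\kappa(x+z)=V_\kappa(x)+k(z)$. In that case nothing is lost by moving at once from $x+z$ to $x$.

## 3. A Verification Theorem

Put $\varepsilon\triangleq\sigma^2/2$ and
$$\mathscr L\triangleq\varepsilon\Delta+\alpha\cdot\nabla-\rho,\qquad H(p)\triangleq\sigma\max_{\theta\in\Theta}\theta\cdot p\ \ge 0.$$
A *subsolution* is a convex function $\Psi$ on $\mathbb R^d$ such that
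$$\nabla\Psi\in K\quad\text{and}\quad\mathscr L\Psi+\kappa H(\nabla\Psi)+c\ge0\qquad\text{a.e.}\tag{1}$$

We write $f^*$ for the convex conjugate of $f$, $|E|$ for the volume of a set $E$, and $C$ for constants that may change from line to line. We use the following standard facts; see Rockafellar and Wets (1998) and Crandall, Ishii and Lions (1992, Appendix).

**(F1)** A convex function has a second-order Taylor expansion almost everywhere, and its subgradient is differentiable at such points. This pointwise Hessian is the density of the absolutely continuous part of the Hessian measure, whose singular part is nonnegative. Hence the inequality in (1) holds a.e. if and only if it holds in distributions.

**(F2)** If convex functions converge pointwise to a finite limit, then they converge locally uniformly, their gradients converge a.e., and their Hessian measures converge weakly. The gradients converge locally uniformly if the functions and the limit are differentiable.

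**(F3)** Suppose that a convex $\Psi$ satisfies the inequality in (1) a.e. If a function with a second-order expansion at $x$ touches $\Psi$ from above at $x$, then the inequality holds at $x$ for that function. This follows from Jensen's lemma.

**Lemma 1.** *Let $\Psi$ be a subsolution with Lipschitz gradient. For every policy $\xi$ and every constant $\tau\ge0$,*
$$J_\kappa(x,\xi)\ge\mathsf E\Big[\int_{[0,\tau]}e^{-\rho t}\big(c(X_t)\,dt+k(d\xi_t)\big)+e^{-\rho\tau}\Psi(X_\tau)\Big].$$
*In particular, $V_\kappa\ge\Psi$.*

**Proof.** We may assume that $J_\kappa(x,\xi)<\infty$. Take $\theta_t=0$ for $t\le\tau$. For $t>\tau$, let $\theta_t$ be a measurable maximizer of $\theta\cdot\nabla\Psi(X_t)$ over $\kappa\Theta$.

The mollifications $\Psi_\delta$ have gradients in $K$ and converge to $\Psi$ uniformly, as do their gradients. Mollifying (1) gives, for $t>\tau$,
$$\big(\mathscr L\Psi_\delta+\sigma\theta_t\cdot\nabla\Psi_\delta+c\big)(X_t)\ge-o(1)\qquad(\delta\to0),$$
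uniformly while $X_t$ stays in a bounded set. The control, including its jumps, lowers $\Psi_\delta(X)$ by at most $k(d\xi)$.

Apply Itô's formula between $\tau$ and $T$, stopped when $X$ leaves a large ball. Let $\delta\to0$ and then remove the stopping. This gives
$$\mathsf E^\theta\big[e^{-\rho\tau}\Psi(X_\tau)\big]\le\mathsf E^\theta\Big[\int_{(\tau,T]}e^{-\rho t}\big(c(X_t)\,dt+k(d\xi_t)\big)+e^{-\rho T}\Psi(X_T)\Big].$$
The expected discounted variation of $\xi$ is finite, so $\mathsf E^\theta\sup_{t\le T}|X_t|=o(e^{\rho T})$. Since $\Psi$ is Lipschitz, this justifies removing the stopping, and the last term vanishes as $T\to\infty$. The final claim is the case $\tau=0$. ∎

**Theorem 1.** *The function $V_\kappa$ is the largest subsolution, and its gradient is Lipschitz. The set $I_\kappa$ is open and bounded, and $\nabla V_\kappa$ maps it onto $\operatorname{int}K$. On $I_\kappa$, the function $V_\kappa$ is $C^2$ and*
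$$\mathscr LV_\kappa+\kappa H(\nabla V_\kappa)+c=0.\tag{2}$$

**Proof.** **1.** For $n\ge1$ consider the equation
$$\mathscr LV^n+\kappa H(\nabla V^n)+c=n\operatorname{dist}(\nabla V^n,K)=\max_{|v|\le n}\big(v\cdot\nabla V^n-k(v)\big).\tag{3}$$
Its nonlinearity is Lipschitz in the gradient. Zero is a lower barrier, and $A(1+|x|^2)^j+A'$ is an upper barrier for suitable constants. Solving on balls and using interior estimates (Gilbarg and Trudinger, 2001, Chapters 6, 9 and 11) gives a nonnegative $C^2$ solution of polynomial growth.

A measurable maximizer $v$ in (3) defines a feedback policy $d\xi=v(X)\,dt$. Indeed, equations with additive noise and bounded measurable drift have strong solutions (Veretennikov, 1981). By Itô's formula this policy costs at most $V^n(x)$ under every prior. Conversely, a policy with rate $|\dot\xi|\le n$ costs at least $V^n(x)$ under the generator that maximizes $\theta\cdot\nabla V^n(X_t)$.

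Thus $V^n$ is the minimal cost over policies of rate at most $n$. It is convex because $J_\kappa$ is jointly convex. It decreases in $n$ to a convex function $\bar V\ge V_\kappa$.

**2.** Integrate (3) against a nonnegative test function. The left side stays bounded as $n\to\infty$. By (F1) and (F2), $\bar V$ is therefore a subsolution.

Choose $b$ so that $\rho b\ge\sup(\rho k-c)+\max_K|\alpha\cdot p|$. Then $p\cdot x-b$ is a subsolution for each $p\in K$. Lemma 1 gives
$$k-b\le V_\kappa\le\bar V\le\bar V(0)+k.\tag{4}$$

**3.** Wherever $\nabla V^n(x)\in K$, convexity gives $V^n(x)\le V^1(0)+k(x)$. By (3),
$$0\le\varepsilon\Delta V^n(x)\le C+\rho k(x)-c(x).$$
Such points lie in a fixed ball, and $D^2V^n<\Lambda\,\mathrm{Id}$ there, with $\Lambda$ independent of $n$.

By (4), each $q\in\operatorname{int}K$ equals $\nabla V^n(x)$ for some $x$. Hence, for small $w$,
$$(V^n)^*(q+w)\ge(V^n)^*(q)+x\cdot w+|w|^2/(2\Lambda).$$
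The continuous function $(V^n)^*-|\cdot|^2/(2\Lambda)$ thus has a local affine support at each point of $\operatorname{int}K$, so it is convex there. The same holds for $\bar V^*=\sup_n(V^n)^*$, whose domain is $K$. Therefore $\bar V^*$ is strongly convex and $\nabla\bar V$ is Lipschitz. Lemma 1 now gives $\bar V=V_\kappa$.

By (F2), on each compact subset of $I_\kappa$ we have $\nabla V^n\in K$ for large $n$. This proves that $I_\kappa$ is bounded and that (2) holds in distributions. Elliptic regularity gives the $C^2$ property, and (4) gives the range of the gradient.

**4.** Let $\Psi$ be any subsolution and let $\eta>0$. The function $\Psi-V^n-\eta(|x|^2+A)$ attains its maximum at some $x$. There, (F3) and (3) give
$$\rho(\Psi-V^n)(x)\le\eta\,(2d\varepsilon+C_n|x|).$$
The maximum is therefore nonpositive if $A$ is large, depending only on $n$ and the data. Let $\eta\to0$ and then $n\to\infty$. ∎

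## 4. Large Ambiguity

Define
$$m\triangleq\max_KH>0,\qquad g\triangleq m-H,\qquad\Gamma\triangleq\{p\in K:g(p)=0\}\subset\partial K,\qquad W_\kappa\triangleq V_\kappa-\frac{\kappa m}\rho.$$

**Definition 1.** The ambiguity is *balanced* if $\Gamma=\partial K$. Equivalently, $\sigma\Theta=\{z:k(z)\le m\}$.

**Theorem 2.** *As $\kappa\to\infty$, $W_\kappa$ decreases locally uniformly to the largest convex function $W_\infty$ satisfying*
$$\nabla W_\infty\in\Gamma\quad\text{and}\quad\mathscr LW_\infty+c\ge0\qquad\text{a.e.}\tag{5}$$
*If the ambiguity is balanced, all the sets $I_\kappa$ lie in one ball. If $\operatorname{conv}\Gamma\neq K$, then $\operatorname{diam}I_\kappa\to\infty$. When $K$ is strictly convex, exactly one of these two cases occurs.*

**Proof.** **1.** By Theorem 1, $W_\kappa$ is the largest convex function with gradient in $K$ such that
$$\mathscr LW_\kappa+c\ge\kappa g(\nabla W_\kappa)\quad\text{a.e.},\tag{6}$$
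and equality holds on $I_\kappa$. Since $g\ge0$ on $K$, it is nonincreasing in $\kappa$. It dominates every convex function satisfying (5), in particular $p\cdot x-b$ for $p\in\Gamma$. Integrating (6) against test functions shows that the limit satisfies (5).

**2.** We have $W_\kappa\le W_0(0)+k$. The equality in (6) and Assumption 1 then give an $R$, independent of $\kappa$, such that
$$x\in I_\kappa\ \text{ and }\ \kappa g(\nabla W_\kappa(x))\le1\quad\Longrightarrow\quad|x|\le R.\tag{7}$$

Suppose that $\Gamma=\partial K$ and $0\neq x\in I_\kappa$. Choose $t>0$ so that $q=\nabla W_\kappa(x)+tx$ lies in $\operatorname{int}K$ and $\kappa g(q)\le1$. Then $q=\nabla W_\kappa(x')$ with $|x'|\le R$. Monotonicity of the gradient gives $(x'-x)\cdot x\ge0$, so $|x|\le R$.

**3.** Suppose that $\operatorname{conv}\Gamma\ne K$, and pick $q\in\operatorname{int}K\setminus\operatorname{conv}\Gamma$. Applying (7) to gradients close to $\Gamma$ shows that every $I_\kappa$ meets the ball of radius $R$. If the diameters were bounded along a sequence $\kappa\to\infty$, the functions $W_\kappa-q\cdot x$ would attain their minima in a fixed ball. Then $q$ would be a subgradient of $W_\infty$. But all subgradients of $W_\infty$ lie in $\operatorname{conv}\Gamma$.

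Finally, if $K$ is strictly convex, every boundary point is extreme. Then $\operatorname{conv}\Gamma=K$ forces $\Gamma=\partial K$. ∎

For the rest of this section we impose the following condition.

**Assumption 2.** We have $d\ge2$, and $\partial K$ is $C^\infty$ with positive principal curvatures.

This covers all quadratic norms and allows asymmetric costs. Under Assumption 2 the cube $[-1,1]^d$ is never balanced. Thus $\kappa$-ignorance itself makes the diameter of $I_\kappa$ diverge. To treat the balanced case, we describe the complement of $I_\kappa$ by rays.

Let $\gamma$ be the gauge of $K$, so that $\partial K=\{\gamma=1\}$. Let $T_p=\nabla\gamma(p)^\perp$ be the tangent space at $p\in\partial K$, and let $dp$ denote surface measure. "Homogeneous" means positively homogeneous of degree one. For homogeneous $f$, write
$$f(q|p)\triangleq f(q)-\nabla f(p)\cdot q.$$
By Assumption 2, $\gamma(q|p)$ is comparable to $|q-p|^2$ for $p,q\in\partial K$.

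**Definition 2.** A *profile* is a homogeneous function $h$ such that $h+S\gamma$ is convex for some constant $S$. It generates the function
$$W_h(x)\triangleq\max_{p\in\partial K}\big(p\cdot x-h(p)\big).\tag{8}$$
A point $p\in\partial K$ is *regular* if $h$ has a second-order expansion at $p$. For regular $p$, put
$$x_h(p,s)\triangleq\nabla h(p)+s\nabla\gamma(p),\qquad M_h(p,s)\triangleq D^2(h+s\gamma)(p)\big|_{T_p},$$
$$s^0_h(p)\triangleq\sup_{q\in\partial K\setminus\{p\}}\frac{-h(q|p)}{\gamma(q|p)}\le S.$$

Almost every $p$ is regular. The function $W_h$ determines $h$, because $h=W_h^*$ on $\partial K$. For $q\in\partial K$ we have
$$s-\big(q\cdot x_h(p,s)-h(q)\big)=h(q|p)+s\gamma(q|p).\tag{9}$$
Together with the first-order condition, this shows that a regular $p$ is a maximizer in (8) exactly on the ray $\{x_h(p,s):s\ge s_h^0(p)\}$. On this ray $W_h=s$.

Let $s>s_h^0(p)$. Then (9) is at least a positive multiple of $|q-p|^2$. Near $p$ it equals $\frac12w\cdot M_hw+o(|w|^2)$, where $w$ is the projection of $q-p$ on $T_p$. Hence the maximizer is unique, $M_h(p,s)$ is positive definite, and
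$$W_h(x_h(p,s)+z)=s+p\cdot z+\tfrac12z\cdot M_h(p,s)^{-1}z+o(|z|^2).\tag{10}$$
Here the inverse is extended by zero on the normal line. The map $x_h$ is injective on $\{s>s_h^0(p)\}$. The area formula (Federer, 1969, 3.1.8 and 3.2.5) gives on its image
$$dx=|\nabla\gamma(p)|\det M_h(p,s)\,ds\,dp.\tag{11}$$

By (10), the value of $\mathscr LW_h+c$ along a ray is
$$F_h(p,s)\triangleq c(x_h(p,s))+\alpha\cdot p-\rho s+\varepsilon\operatorname{tr}M_h(p,s)^{-1}.$$
We use this formula for $s\ge s^0_h(p)$, with the value $+\infty$ if $M_h$ is singular. It is continuous and strictly convex in $s$. Since $s=p\cdot x_h-h(p)$,
$$F_h\ge(c-\rho k)(x_h)+\varepsilon\operatorname{tr}M_h^{-1}+\rho h(p)+\alpha\cdot p.\tag{12}$$
So $F_h(p,\cdot)$ has a unique minimizer $s_h^*(p)\ge s_h^0(p)$. Comparing with $s=S+1$ in (12) bounds $x_h$ and $M_h^{-1}$ at the minimizer. These bounds depend on $h$ only through $S$ and its Lipschitz constant.

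**Lemma 2.** *Let profiles $h_n$, with a common $S$, converge to $h$ uniformly on $\partial K$. Let $s_n\to s$ weakly\* in $L^\infty(\partial K)$. Suppose that $M_n=M_{h_n}(p,s_n(p))$ satisfies $M_n\ge\Lambda^{-1}\mathrm{Id}$ for a fixed $\Lambda>0$, and that $M_n^{-1}\to Y$ weakly\*. Then $M=M_h(p,s(p))$ is positive definite and*
$$\operatorname{tr}M^{-1}\le\operatorname{tr}Y\quad\text{a.e.}$$
*If equality holds a.e., then $M_n^{-1}\to M^{-1}$ in $L^2$.*

**Proof.** Use the Frobenius norm, and pass to a subsequence along which $|M_n^{-1}|^2\to\omega$ weakly\*. For a symmetric operator $Z$ on $T_p$, expanding $\operatorname{tr}[(Z-M_n^{-1})M_n(Z-M_n^{-1})]$ gives
$$\Lambda^{-1}|Z-M_n^{-1}|^2\le\operatorname{tr}(ZM_nZ)-2\operatorname{tr}Z+\operatorname{tr}M_n^{-1}.$$
Take $Z=\Pi_pA\Pi_p$, where $\Pi_p$ is the orthogonal projection on $T_p$ and $A$ is a rational symmetric matrix. By homogeneity, the Hessian measure of $h_n$ can be regarded as a measure on $\partial K$. Adding its singular part only increases the right side. Pass to the limit by (F2), and take absolutely continuous parts. We obtain, a.e.,
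$$0\le\Lambda^{-1}\big(|Z|^2-2\operatorname{tr}(ZY)+\omega\big)\le\operatorname{tr}(ZMZ)-2\operatorname{tr}Z+\operatorname{tr}Y.$$
By density, for a.e. $p$ this holds for all symmetric $Z$ on $T_p$. The right side is thus bounded below in $Z$, which forces $M>0$.

Now take $Z=M^{-1}$. The right side becomes $\operatorname{tr}Y-\operatorname{tr}M^{-1}$. The integral of the middle term is the limit of $\Lambda^{-1}\|M_n^{-1}-M^{-1}\|_{L^2}^2$. ∎

The next result is a smooth-pasting condition along almost every ray. It holds for every $\Theta$. Let $h_\kappa$ be the homogeneous function that equals $W_\kappa^*$ on $\partial K$.

**Proposition 1.** *The function $h_\kappa$ is a profile, with $S=\sup_{I_\kappa}|W_\kappa|$. For every regular $p$ there is an $s_\kappa(p)\ge s^0_{h_\kappa}(p)$ such that*
$$\{x:\nabla V_\kappa(x)=p\}=\{x_{h_\kappa}(p,s):s\ge s_\kappa(p)\}.$$
*The* trigger point $z_\kappa(p)\triangleq x_{h_\kappa}(p,s_\kappa(p))$ *lies on $\partial I_\kappa$. For a.e. $p$,*
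$$F_{h_\kappa}(p,s)\ge\kappa g(p)\quad\text{for all }s\ge s_\kappa(p),\quad\text{with equality at }s=s_\kappa(p).\tag{13}$$

**Proof.** **1.** Write $W=W_\kappa$ and $U=W^*$. On $\operatorname{int}K$ the subgradients of $U$ lie in $I_\kappa$, so $U$ is Lipschitz on $K$. For $r\in[\frac12,1]$, let $h^r$ be the homogeneous function equal to $U(rp)/r$ on $\partial K$.

Given $p\in\partial K$, choose $x^r\in\overline{I_\kappa}$ with $\nabla W(x^r)=rp$, and put $s^r=W(x^r)/r$. Then $h^r(q)+s^r\gamma(q)\ge q\cdot x^r$ for all $q$, with equality at $p$. Since $s^r\le S/r$, the function $h^r+(S/r)\gamma$ has a linear support at every $p$. It is therefore convex.

Let $p$ be regular for $h_\kappa=h^1$. The set $\{\nabla W=p\}=\partial U(p)$ is closed, nonempty and contained in the ray of $p$. It is stable under adding positive multiples of the normal $\nabla\gamma(p)$. This defines $s_\kappa(p)$.

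As $r\uparrow1$, every limit point of $x^r$ lies in this set. Monotonicity of the gradient gives $p\cdot x^r\le p\cdot z_\kappa(p)$. Hence $x^r\to z_\kappa(p)\in\partial I_\kappa$ and $s^r\to s_\kappa(p)$.

**2.** Outside $I_\kappa$ we have $W=W_{h_\kappa}$, so their first and second derivatives agree a.e. there. By (6), (10) and (11), the inequality in (13) holds for a.e. $(p,s)$ with $s>s_\kappa(p)$. By continuity it holds for a.e. $p$ and all $s\ge s_\kappa(p)$.

**3.** By Fubini's theorem there is a sequence $r\uparrow1$ along which $U$ is twice differentiable at $rp$ for a.e. $p$. At such points $x^r=\nabla U(rp)\in I_\kappa$, and
$$D^2W(x^r)=D^2U(rp)^{-1},\qquad M_{h^r}(p,s^r)=r\,D^2U(rp)\big|_{T_p}.$$
The second identity follows by expanding (9).

For a positive definite matrix $A$ and a subspace $T$, we have $\operatorname{tr}(A|_T)^{-1}\le\operatorname{tr}A^{-1}$. To see this, restrict the maximum in $e\cdot A^{-1}e=\max_w(2e\cdot w-w\cdot Aw)$ to $w\in T$. The equality in (6) therefore gives
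$$\varepsilon r\operatorname{tr}M_{h^r}(p,s^r)^{-1}\le\varepsilon\Delta W(x^r)=\rho rs^r-c(x^r)-r\alpha\cdot p+\kappa g(rp).$$
The right side converges boundedly a.e. Lemma 2 yields $F_{h_\kappa}(p,s_\kappa(p))\le\kappa g(p)$. ∎

In the balanced case the right side of (13) is zero. For finite $\kappa$, (13) says nothing about the part of the ray that precedes the trigger point. Our main theorem shows that, in the limit, the trigger point minimizes $F$ over the whole ray.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the ambiguity is balanced.*

*(i) There is exactly one profile $h$ that satisfies $\mathscr LW_h+c\ge0$ a.e. and the curvature equation*
$$\min_{s\ge s_h^0(p)}\Big\{c\big(x_h(p,s)\big)+\alpha\cdot p-\rho s+\frac{\sigma^2}2\operatorname{tr}M_h(p,s)^{-1}\Big\}=0\quad\text{for a.e. }p\in\partial K.\tag{14}$$
*For this profile, $W_\infty=W_h$.*

*(ii) As $\kappa\to\infty$, the trigger points $z_\kappa(p)$ converge to $x_h(p,s_h^*(p))$ in $L^1(\partial K)$.*

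*(iii) With $p$ ranging over the regular points of $h$, define*
$$I_\infty\triangleq\{x_h(p,s):s_h^0(p)<s<s_h^*(p)\},\qquad A_\infty\triangleq\{x_h(p,s):s>s_h^*(p)\}.$$
*Then $|I_\infty\setminus I_\kappa|\to0$ and $|A_\infty\cap I_\kappa|\to0$. Moreover,*
$$\liminf_{\kappa\to\infty}|I_\kappa|\ge|I_\infty|>0.$$

*(iv) If $c$ is strongly convex, then $h$ is $C^{1,1}$ on $\partial K$ and is the only solution of (14) in this class. The symmetric difference of $I_\kappa$ and $I_\infty$ then has volume tending to zero.*

**Proof.** The proof is given in Appendix A. ∎

**Remark 1.** Let $k=\ell|\cdot|$. Then $W_\infty/\ell$ solves the eikonal equation. Consider a limiting trigger point at which (14) holds, $s_h^*>s_h^0$, and $c$ is differentiable. Let $\nu$ be the outer normal and $\lambda_1,\dots,\lambda_{d-1}$ the principal curvatures of the level set of $W_\infty$ through this point. Equation (14) gives
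$$\rho W_\infty=c+\ell\,\alpha\cdot\nu+\frac{\ell\sigma^2}2\sum_i\lambda_i,\qquad\partial_\nu c=\rho\ell+\frac{\ell\sigma^2}2\sum_i\lambda_i^2.$$
The marginal holding cost must thus exceed the interest $\rho\ell$ on the adjustment cost by a squared curvature. This is the part of the option value of waiting that ambiguity does not remove.

## 5. Comparative Statics with Several Accounts

We first bound the inaction region from below at every level of ambiguity. The *mean width* of a bounded set $I$ is twice the average of $\sup_{x\in I}p\cdot x$ over unit vectors $p$. It never exceeds the diameter.

**Proposition 2 (Lower bound on the inaction region).** *Let $d\ge2$ and $k=\ell|\cdot|$, and let $c$ be $\bar c$-Lipschitz. For all $\alpha$, $\Theta$ and $\kappa$, the mean width of $I_\kappa$ is at least $2r_*$, where*
$$r_*\triangleq\sigma\sqrt{\frac{(d-1)\ell}{2(\bar c-\rho\ell)}}.$$

**Proof.** Assumption 1 gives $\bar c>\rho\ell$. Dividing all costs by $\ell$, we may take $\ell=1$, so that $\gamma=|\cdot|$. Put $M=M_{h_\kappa}(p,s_\kappa(p))$. By (13), the right derivative of $F_{h_\kappa}(p,\cdot)$ at $s_\kappa(p)$ is nonnegative for a.e. $p$. Hence
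$$\operatorname{tr}M^{-2}\le\frac{\bar c-\rho}\varepsilon=\frac{d-1}{r_*^2}.$$
Jensen's inequality gives $\operatorname{tr}M\ge(d-1)r_*$.

On the unit sphere, $\Delta h_\kappa$ is the spherical Laplacian of $h_\kappa$ plus $(d-1)h_\kappa$. Its singular part is nonnegative. Therefore
$$\int\operatorname{tr}M\,dp\le(d-1)\int(h_\kappa+s_\kappa)\,dp=(d-1)\int p\cdot z_\kappa(p)\,dp.$$
Since $z_\kappa(p)\in\overline{I_\kappa}$, the claim follows. ∎

Under rotational symmetry, ambiguity does narrow the region, but only down to a positive radius.

**Proposition 3 (Comparative statics of ambiguity in the radial case).** *Let $d\ge2$, $k=\ell|\cdot|$, $\alpha=0$ and $c(x)=c_0(|x|)$, and let $\Theta$ be the unit ball. Then $I_\kappa$ is a ball. Its radius $r_\kappa$ is nonincreasing in $\kappa$ and converges to the minimizer of*
$$\psi(r)\triangleq c_0(r)-\rho\ell r+\frac{\ell\sigma^2(d-1)}{2r},\qquad r>0.$$
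*For $c_0(r)=\bar cr$ this minimizer is $r_*$, so Proposition 2 is sharp.*

**Proof.** Take $\ell=1$. By Theorem 1, $W_\kappa$ is radial. So $I_\kappa$ is a ball and $h_\kappa=a_\kappa|\cdot|$, where $a_\kappa$ is nondecreasing by Theorem 2. We have $F_{h_\kappa}(p,s)=\psi(a_\kappa+s)+\rho a_\kappa$.

By (13), $\psi(r_\kappa)=-\rho a_\kappa$, and $r_\kappa$ lies at or to the right of the minimizer of the strictly convex function $\psi$. Hence $r_\kappa$ is nonincreasing. Theorem 3(ii) identifies its limit. ∎

**Remark 2.** The restrictions in Assumption 2 cannot simply be dropped. Let $d=1$, $K=\Theta=[-1,1]$, $\alpha=0$ and $c=\bar c|\cdot|$ with $\bar c>\rho$. This is a symmetric case of the model of Archankul et al. (2023). Theorem 2 gives $W_\infty=|\cdot|$. Letting $x$ tend to the barrier $r_\kappa$ in the equality in (6) gives
$$(\bar c-\rho)r_\kappa\le\rho W_\kappa(0)\to0.$$

For $d$ independent copies of this model, $K$ and $\Theta$ are cubes. The value is the sum of the one-account values, by Lemma 1 and the feedback policies in the proof of Theorem 1. The inaction region again shrinks to a point.

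Our last result shows that no condition on $k$ and $\Theta$ alone guarantees narrowing. It does not require Assumption 2.

**Theorem 4 (Failure of narrowing).** *Let $d\ge2$. For all $K$, $\Theta$, $\sigma$ and $\rho$ as in Section 2, and all $0\le\kappa_0<\kappa_1$, there are a drift $\alpha$ and a strongly convex holding cost $c$ such that $I_{\kappa_1}\setminus I_{\kappa_0}$ has nonempty interior.*

In the example, the second account has a large drift and acts as a clock. For a short time it makes cash in the first account expensive to hold. The more ambiguous DM values that cash more highly afterwards, and so she keeps it.

**Proof.** **1.** Choose orthonormal coordinates such that $\Theta$ is not orthogonal to $e_1$. Let $[-\ell,u]=\{p:pe_1\in K\}$. The support function of this interval is
$$k_1(a)=\min\{k(z):z_1=a\}.$$
Consider the one-account problem with adjustment cost $k_1$, holding cost $y^2$ and zero drift. Its ambiguity set is the projection of $\Theta$ on the first axis. Let $\varphi_\kappa$ be its value.

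Suppose that $\varphi_{\kappa_0}'\equiv\varphi_{\kappa_1}'$. Subtracting the two equations (2) would make $H(pe_1)$ constant on $(-\ell,u)$, which is impossible. After reversing the first axis if necessary, there is thus a $y_0$ with $\varphi'_{\kappa_1}(y_0)<\varphi'_{\kappa_0}(y_0)$. Choose $t_0<y_0$ such that
$$\varphi'_{\kappa_1}(y_0)+y_0-t_0<u<\varphi'_{\kappa_0}(y_0)+y_0-t_0.\tag{15}$$

For large $N$, take
$$\alpha=N^2e_2,\qquad c(x)=x_1^2+(Nx_1-x_2)^++N^{-5}|x|^2.$$
Fix $\kappa\in\{\kappa_0,\kappa_1\}$ and write $\varphi=\varphi_\kappa$. For $w\in\mathbb R^{d-2}$, put $v_N(y,t,w)\triangleq V_\kappa(y,Nt,w)$. We claim that, as $N\to\infty$,
$$v_N(y,t,w)\to v(y,t)\triangleq\min_{y'}\{k_1(y-y')+G(y',t)\},\tag{16}$$
where $G(y,t)\triangleq\varphi(y)+\frac12((y-t)^+)^2$. Let $y'$ be a minimizer and put $a=(y'-t)^+$.

**2.** For the upper bound, move the first coordinate to $y'$ at cost $k_1(y-y')$. Then use the one-account feedback policy of rate at most $n$ from the proof of Theorem 1, executing each adjustment in a cheapest direction. Let $\varphi^n$ be the corresponding one-account value. Under every prior, these later adjustments and the term $x_1^2$ cost at most $\varphi^n(y')$. The last term of $c$ costs $O(1/N)$.

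For the middle term, substitute time $s=r/N$. We have
$$X^1_{r/N}-X^2_{r/N}/N\le y'-t-r+C(1+r)/N+C|B^\theta_{r/N}|.$$
By dominated convergence the middle term costs at most $a^2/2+o(1)$, uniformly over priors. Let $N\to\infty$ and then $n\to\infty$. This gives $\limsup v_N\le v$.

**3.** For the lower bound, note that $\varphi(x_1)$ is a subsolution with Lipschitz gradient. Let $\xi$ be a policy with finite cost $J$. Lemma 1 with $\tau=a/N$ gives
$$e^{\rho\tau}J\ge\mathsf E\Big[\int_{[0,\tau]}k(d\xi_s)+\int_0^\tau(NX_s^1-X_s^2)\,ds+\varphi(y')+\varphi'(y')(X^1_\tau-y')\Big].$$
The optimality of $y'$ means that $p_0\triangleq\varphi'(y')+a$ lies in $[-\ell,u]$ and that $p_0(y-y')=k_1(y-y')$. Substituting the dynamics of $X$, the right side equals
$$v(y,t)+\mathsf E\int_{[0,\tau]}\big(k(d\xi_s)-\pi_s\cdot d\xi_s\big),\qquad\pi_s\triangleq\big(\varphi'(y')+N(\tau-s)\big)e_1-(\tau-s)e_2.$$
The first coordinate of $\pi_s$ lies between $\varphi'(y')$ and $p_0$. Hence $\pi_s\cdot d\xi_s\le(1+C\tau)k(d\xi_s)$. It follows that $(1+C\tau)e^{\rho\tau}J\ge v(y,t)$, which proves (16).

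**4.** The function $v$ is convex. At $(y,t)$ it is touched from above by a translate of the differentiable function $G$. So $v$ is differentiable, with $\nabla v(y,t)=\nabla G(y',t)$. By (F2), $\nabla v_N\to\nabla v$ locally uniformly.

For $\kappa=\kappa_1$, (15) gives $\partial_yG(y_0,t_0)\in(-\ell,u)$, so we may take $y'=y_0$. Thus
$$\nabla V_{\kappa_1}(y_0,Nt_0,0)\to\partial_yG(y_0,t_0)\,e_1\in\operatorname{int}K.$$
For large $N$, the point $(y_0,Nt_0,0)$ therefore lies in the open set $I_{\kappa_1}$.

For $\kappa=\kappa_0$, (15) gives $y'<y_0$. Hence $\partial_tv+(y-t)^+>0$ near $(y_0,t_0)$. On $I_{\kappa_0}$, equation (2) implies
$$\rho v_N\ge N\big(\partial_tv_N+(y-t)^+\big).$$
Near $(y_0,t_0,0)$ the left side is bounded, while the right side tends to infinity uniformly. For large $N$, a neighbourhood of $(y_0,Nt_0,0)$ is therefore disjoint from $I_{\kappa_0}$. ∎

## 6. Managerial Implication

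The function $\psi$ in Proposition 3 has a simple informal reading. A highly ambiguous manager plans as if the cash flow always pushed her position outwards. She expects to stay on the boundary of her inaction region, paying $\ell\kappa\sigma$ per unit of time to offset that drift. This charge does not depend on the size of the region. With one account, a wide band then saves almost no adjustments.

With several accounts, random flows also move the position along the boundary. On a sphere of radius $r$, these movements carry it outwards at the rate $\sigma^2(d-1)/(2r)$, which must also be offset. A small region makes this expensive. With a linear holding cost, the tolerance that survives is proportional to volatility and to $\sqrt{d-1}$.

It also matters which distortions the manager fears. By Theorem 2, if the set of marginal costs is strictly convex and some extreme distortions cost more to offset than others, large ambiguity makes her tolerate very large positions in some directions.

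## 7. Conclusion

We have studied singular control of several cash accounts under drift ambiguity. When the set of marginal costs is smooth and positively curved, large ambiguity either makes the diameter of the inaction region diverge or leaves a region of positive volume, governed by a curvature equation. Narrowing holds in the radial model, but no adjustment cost and ambiguity set guarantee it in general.

Several questions remain. First, Theorem 2 does not decide the case $\operatorname{conv}\Gamma=K$ with $\Gamma\ne\partial K$, which occurs for polyhedral costs. Secondly, without strong convexity of $c$, we have not shown that the rays of non-regular directions occupy zero volume. Thirdly, the example in Theorem 4 uses a large drift, and we do not know whether balanced ambiguity narrows the region when $\alpha=0$. Finally, our results concern the value function and the inaction region; we have not constructed an optimal reflected process.

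## Appendix A. Proof of Theorem 3

The hypotheses of Theorem 3 are in force. We write $\min F_h$ for the left side of (14). We begin with two lemmas, which give uniqueness and regularity.

**Lemma A.1.** *Let $h$ be a profile with $\min F_h\le\eta$ a.e. Let $\mu$ be a probability measure on the rotations within a small distance $\delta$ of the identity, and put*
$$\bar h(p)\triangleq\int h(Qp)\,\mu(dQ).$$
*Then $\bar h$ is a profile, and the following hold with $C$ independent of $\mu$ and $\delta$.*

*(a) If $\mu$ has a smooth density, then $\bar h$ is smooth away from $0$ and $\min F_{\bar h}\le\eta+C\delta$ everywhere.*

*(b) If $c$ is strongly convex and $\mu$ puts mass $\frac12$ on a rotation and $\frac12$ on its inverse, then $\min F_{\bar h}\le\eta+C\delta^2$ a.e.*

**Proof.** **1.** For small $\delta$, the function $(S+1)\gamma-S\gamma\circ Q$ is convex. Hence $\bar h+(S+1)\gamma$ is convex.

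Extend $x_h$, $s_h^0$, $s_h^*$ and $F_h$ to points $p\neq0$ by making them constant along half-lines from the origin. Put
$$P(p)\triangleq\gamma(p)^{-1/2}\Big(\mathrm{Id}-\frac{p\,\nabla\gamma(p)^\top}{\gamma(p)}\Big).$$
The trace term in $F_h(p,s)$ equals $\varepsilon$ times
$$\sup_{Z\in\mathbb R^{d\times d}}\big\{2\operatorname{tr}(P(p)Z)-\operatorname{tr}\big(Z^\top D^2(h+s\gamma)(p)Z\big)\big\}.$$
For $p\in\partial K$ this follows by maximizing column by column, because $P(p)$ projects on $T_p$ along $p$ and the Hessian annihilates $p$. The general case follows by scaling.

Consequently, for every vector $y$ and matrix $Z$, and with $x=x_h(p,s)$,
$$\begin{aligned}F_h(p,s)\ge{}&c(x)-y\cdot x+y\cdot\nabla h(p)+\frac{\alpha\cdot p}{\gamma(p)}+2\varepsilon\operatorname{tr}(P(p)Z)\\&-\varepsilon\operatorname{tr}(Z^\top D^2h(p)Z)+s\,\beta(p,y,Z),\end{aligned}\tag{A.1}$$
where
$$\beta(p,y,Z)\triangleq y\cdot\nabla\gamma(p)-\rho-\varepsilon\operatorname{tr}(Z^\top D^2\gamma(p)Z).$$

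**2.** Fix $p\in\partial K$ such that, for $\mu$-a.e. $Q$, the direction $Qp$ is regular and satisfies $\min F_h\le\eta$. In case (a) every $p$ qualifies, and in case (b) almost every $p$ does. Then $p$ is regular for $\bar h$, and
$$\nabla\bar h(p)=\int Q^\top\nabla h(Qp)\,d\mu,\qquad D^2\bar h(p)\ge\int Q^\top D^2h(Qp)Q\,d\mu.\tag{A.2}$$
The inequality is Fatou's lemma applied to second differences.

Let $\bar s=s^*_{\bar h}(p)$, $\bar x=x_{\bar h}(p,\bar s)$ and $Z=M_{\bar h}(p,\bar s)^{-1}$. The optimality of $\bar s$ gives a $y\in\partial c(\bar x)$ such that
$$\lambda\triangleq\beta(p,y,Z)\ge0,\qquad\lambda\big(\bar s-s^0_{\bar h}(p)\big)=0.$$
For these choices, (A.1) applied to $\bar h$ is an equality. By the remark after (12), all these quantities are bounded uniformly in $p$ and $\mu$. Choose $q\in\partial K\setminus\{p\}$ with
$$\lambda\bar s\le-\lambda\,\frac{\bar h(q|p)}{\gamma(q|p)}+\delta^2.\tag{A.3}$$

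**3.** Define $y_Q\triangleq Q(y+b_Qp)$, where the number $b_Q$ is determined by
$$\beta(Qp,y_Q,QZ)=\lambda\,\frac{\gamma(Qq|Qp)}{\gamma(q|p)}.$$
This is a linear equation in which $b_Q$ has the coefficient $\gamma(Qp)$, and $b_{\mathrm{Id}}=0$. The first two derivatives of $b_Q$ in $Q$ are bounded uniformly in $p$ and $q$. Indeed, each such derivative $f$ of $\gamma\circ Q$ is smooth and homogeneous, so $|f(q|p)|\le C\gamma(q|p)$.

Apply (A.1) at $Qp$, with $s=s_h^*(Qp)$, the vector $y_Q$ and the matrix $QZ$. Since $s\ge s_h^0(Qp)$, its last term is at least $-\lambda h(Qq|Qp)/\gamma(q|p)$. Integrate in $Q$ and use (A.2) and (A.3). We obtain
$$\eta\ge F_{\bar h}(p,\bar s)-\delta^2+\int\big[c(x_Q)-y_Q\cdot x_Q+c^*(y)\big]d\mu+\int\big[b_Qh(Qp)+e(Q)-e(\mathrm{Id})\big]d\mu.$$
Here $x_Q\triangleq x_h(Qp,s_h^*(Qp))$ is bounded, and
$$e(Q)\triangleq\frac{\alpha\cdot Qp}{\gamma(Qp)}+2\varepsilon\operatorname{tr}(P(Qp)QZ)$$
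has bounded first and second derivatives.

The first integrand is at least $(y-y_Q)\cdot x_Q\ge-C\delta$, and the second is $O(\delta)$. This proves (a).

In case (b), the first integrand is at least $c^*(y)-c^*(y_Q)$, and $c^*$ has a Lipschitz gradient. Also $b_Qh(Qp)=b_Qh(p)+O(\delta^2)$. The first-order terms at $Q$ and $Q^{-1}$ cancel. Both integrals are therefore at least $-C\delta^2$. ∎

**Lemma A.2.** *If $h$ is a profile with $\min F_h\le\eta$ a.e., then $W_\infty\le W_h+\eta/\rho$.*

**Proof.** Let $\bar h$ be as in Lemma A.1(a). Since $\nabla W_\infty\in\partial K$ a.e.,
$$W_\infty(x)=\sup_{p\in\partial K}\big(p\cdot x-W_\infty^*(p)\big).$$
The upper semicontinuous function $\bar h-W_\infty^*$ attains its maximum $a$ on $\partial K$ at some $p$. Then $W_\infty\le W_{\bar h}+a$, with equality on the ray of $p$.

By (10) and (F3), applied to (5), we have $F_{\bar h}(p,s)\ge\rho a$ for all $s>s^0_{\bar h}(p)$. Thus $\rho a\le\eta+C\delta$. Let $\delta\to0$. ∎

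**Proof of Theorem 3.**

**1. The limiting profile.** By Theorem 2, all $I_\kappa$ lie in a ball of radius $R$, and $k-b\le W_\kappa\le W_0$. Fix $S$ larger than $\sup_\kappa\sup_{|x|\le R}|W_\kappa(x)|$. Then $h_\kappa+S\gamma$ is convex and $|s_\kappa|<S$.

The conjugates $W_\kappa^*$ are $R$-Lipschitz on $K$, bounded, and nondecreasing in $\kappa$. They therefore converge uniformly on $K$, and $h_\kappa$ converges to a profile $h$.

Since $W_{h_\kappa}\le W_\kappa$, we have $W_h\le W_\infty$. For a.e. $x$, the gradients $q_\kappa=\nabla W_\kappa(x)$ converge to some $p\in\partial K$. Then
$$W_\kappa(x)=q_\kappa\cdot x-W_\kappa^*(q_\kappa)\to p\cdot x-h(p)\le W_h(x).$$
So $W_\infty=W_h$. By (5), (10) and (F3),
$$F_h(p,s)\ge0\quad\text{for all regular }p\text{ and all }s\ge s_h^0(p).\tag{A.4}$$

**2. The curvature equation.** Put $M_\kappa=M_{h_\kappa}(p,s_\kappa(p))$. Since $g=0$ on $\partial K$, (13) gives
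$$c(z_\kappa)+\alpha\cdot p-\rho s_\kappa+\varepsilon\operatorname{tr}M_\kappa^{-1}=0\quad\text{a.e.}\tag{A.5}$$
In particular $M_\kappa^{-1}$ is uniformly bounded.

Take any sequence $\kappa\to\infty$. It suffices to prove the convergence statements along a subsequence. We may thus assume that $s_\kappa\to\bar s$, $M_\kappa^{-1}\to Y$ and $c(z_\kappa)\to\tilde c$, all weakly\*.

The gradients $\nabla h_\kappa$ converge boundedly a.e. For $q$ in a countable dense set, pass to the limit in $h_\kappa(q|p)+s_\kappa(p)\gamma(q|p)\ge0$. This gives $\bar s\ge s_h^0$ a.e. Moreover, $z_\kappa\to x_h(p,\bar s)$ weakly\*, so convexity of $c$ gives $\tilde c\ge c(x_h(p,\bar s))$.

By (A.4), Lemma 2 and (A.5),
$$0\le F_h(p,\bar s(p))\le\tilde c+\alpha\cdot p-\rho\bar s+\varepsilon\operatorname{tr}Y=0\quad\text{a.e.}$$
Hence $h$ solves (14), $\bar s=s_h^*$, and equality holds in Lemma 2.

Let $h'$ be another profile with the properties in (i). Then $W_{h'}\le W_\infty$ by Theorem 2, and $W_{h'}\ge W_\infty$ by Lemma A.2. So $h'=h$, which proves (i).

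**3. Convergence of the trigger points.** By the equality case of Lemma 2, we may assume that $M_\kappa\to M\triangleq M_h(p,s_h^*(p))$ a.e. Fix a $p$ at which all the preceding a.e. statements hold, and put
$$\phi(s)\triangleq c(x_h(p,s))-\rho s.$$

Let $s'$ be a limit point of $s_\kappa(p)$. Passing to the limit in (A.5) gives $\phi(s')=\phi(s_h^*(p))$. Passing to the limit in the inequality in (13) gives, for every $t>0$,
$$\phi(s'+t)-\phi(s')\ge\varepsilon\operatorname{tr}M^{-1}-\varepsilon\operatorname{tr}\big(M+tD^2\gamma(p)|_{T_p}\big)^{-1}>0.$$
By (14), the same inequality holds with $s_h^*(p)$ in place of $s'$. So $\phi$ takes the same value at these two points and is strictly larger to the right of each. They must coincide.

Thus $s_\kappa\to s_h^*$ a.e., and (ii) follows by bounded convergence. It also follows that $M_{h_\kappa}(p,s)\to M_h(p,s)$ for a.e. $p$ and all $s$.

**4. Convergence of the regions.** We may assume that the indicators of $\mathbb R^d\setminus I_\kappa$ converge weakly\* to a function $\chi$ with $0\le\chi\le1$. Let $\zeta\ge0$ be continuous with compact support. By (11), Step 3 and Fatou's lemma,
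$$\int\zeta\chi\,dx\ge\liminf_\kappa\int_{\partial K}\int_{s_\kappa(p)}^\infty\zeta(x_{h_\kappa})\,|\nabla\gamma|\det M_{h_\kappa}\,ds\,dp\ge\int_{A_\infty}\zeta\,dx.$$
Hence $\chi=1$ a.e. on $A_\infty$.

To show that $\chi=0$ on $I_\infty$, we must control rays whose directions form a small set. For Borel $E\subset\partial K$, put
$$\mu_\kappa(E)\triangleq\big|\{S<W_\kappa<3S,\ \nabla W_\kappa\in E\}\big|-\big|\{W_\kappa<S,\ \nabla W_\kappa\in E\}\big|.$$
This measure is nonnegative. Indeed, $W_\kappa>-S$ everywhere, because its minimum is attained in $I_\kappa$. Outside $I_\kappa$, consider the Lipschitz map
$$x\mapsto x+2S\,\nabla\gamma(\nabla W_\kappa(x)).$$
It preserves $\nabla W_\kappa$, so it is injective, and it increases $W_\kappa$ by $2S$. Its Jacobian $\det(\mathrm{Id}+2S\,D^2\gamma\,D^2W_\kappa)$ is at least one, since both Hessians are nonnegative. Thus it sends the second set into the first without reducing volume.

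By (11), on the regular points of $h_\kappa$ the measure $\mu_\kappa$ has the density
$$j_\kappa(p)=|\nabla\gamma(p)|\Big(\int_S^{3S}-\int_{s_\kappa(p)}^S\Big)\det M_{h_\kappa}(p,s)\,ds\ge0.$$
So $\mu_\kappa\ge j_\kappa\,dp$. By Step 3, $j_\kappa$ converges a.e. to the function $j$ given by the same formula with $h$ and $s_h^*$.

We have $\nabla W_\kappa\to\nabla W_\infty$ a.e., and the level sets of $W_\infty$ are null. Hence $\mu_\kappa$ converges weakly to
$$\mu_\infty(E)=\big|\{S<W_\infty<3S,\ \nabla W_\infty\in E\}\big|-\int_{\{W_\infty<S,\ \nabla W_\infty\in E\}}\chi\,dx.$$
Fatou's lemma gives $\mu_\infty\ge j\,dp$. Take for $E$ the set of regular points of $h$. By (11) the terms between the levels $S$ and $3S$ cancel, leaving
$$\int_{\{W_\infty<S,\ \nabla W_\infty\in E\}}\chi\,dx\le\big|A_\infty\cap\{W_\infty<S\}\big|.$$
Up to a null set, the domain of integration contains the disjoint sets $I_\infty$ and $A_\infty\cap\{W_\infty<S\}$. Since $\chi=1$ on the latter, $\chi=0$ a.e. on $I_\infty$.

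The sets $I_\kappa$ and $I_\infty$ are uniformly bounded. The two convergence statements in (iii) follow.

**5. Positive volume.** We use the argument behind Blaschke's rolling theorem. For regular $p$, let $f(p)\le S$ be the least $s$ with $M_h(p,s)\ge0$. Put $S_0=\operatorname{ess\,sup}f$.

The Hessian measure of $h+S_0\gamma$ is nonnegative away from the origin. So this function is convex on every line that misses the origin. Since $d\ge2$, it is convex everywhere by continuity. Hence $s_h^0\le S_0$.

On the other hand, $M_h(p,s_h^*(p))^{-1}$ is uniformly bounded. So $s_h^*\ge f+\delta_0$ for some constant $\delta_0>0$. On a set of positive measure we have $f>S_0-\delta_0$, and there
$$s_h^*>S_0\ge s_h^0.$$
By (11), $|I_\infty|>0$. This completes (iii).

**6. Strongly convex costs.** Let $\bar h$ be the two-point average in Lemma A.1(b). Lemmas A.1 and A.2 give
$$W_h=W_\infty\le W_{\bar h}+C\delta^2.$$
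Taking conjugates, we obtain for all rotations $Q$ near the identity
$$h(Qp)+h(Q^{-1}p)-2h(p)\le C|Q-\mathrm{Id}|^2,\qquad p\in\partial K.$$
So $h$ is semiconcave on the unit sphere. Being a profile, it is also semiconvex there. It is therefore $C^{1,1}$.

For any $C^{1,1}$ profile, the map $x_h$ is defined and locally Lipschitz on all of $\partial K\times\mathbb R$. Every $x$ has the form $x_h(p,s)$ with $p$ a maximizer in (8). Null sets of directions, and the graphs of $s_h^0$ and $s_h^*$, have null images.

Hence $I_\infty\cup A_\infty$ has full measure, and (iii) shows that the symmetric difference of $I_\kappa$ and $I_\infty$ has volume tending to zero. For the same reason, (10) shows that every $C^{1,1}$ solution of (14) satisfies $\mathscr LW_h+c\ge0$ a.e. Uniqueness in this class now follows from (i). ∎
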